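\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\begin{frontmatter}
\title{A short proof, by differentiation, of the exact distribution of Roy's largest root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chiani expressed the null distribution function of Roy's largest root as the square root of a
skew-symmetric determinant whose entries can be computed recursively. His proof rests on
de~Bruijn's integration formula. We give a self-contained proof that avoids that formula.
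After elementary row and column operations, only one row and column of the matrix have a
nonzero derivative, and differentiation gives back the same expression with one eigenvalue
fewer. The theorem follows by induction. The entries are obtained from a single recursion.
\end{abstract}

\begin{keyword}
Roy's test \sep MANOVA \sep largest eigenvalue \sep multivariate beta distribution \sep Pfaffian
\end{keyword}
\end{frontmatter}

\section{Introduction}

Under the null hypothesis, the eigenvalues $\Theta_1\ge\dots\ge\Theta_s$ of a real multivariate
beta matrix have the density \cite{And,Mui}
\begin{equation}\label{eq:density}
C\prod_{i=1}^{s}\theta_i^{m}(1-\theta_i)^{n}\prod_{i<j}(\theta_i-\theta_j),
\qquad 1>\theta_1>\dots>\theta_s>0,
\end{equation}
where $m,n>-1$ and
\[
C=\pi^{s/2}\prod_{i=1}^{s}
\frac{\Gamma\bigl(\frac{i+2m+2n+s+2}{2}\bigr)}
{\Gamma\bigl(\frac{i}{2}\bigr)\,\Gamma\bigl(\frac{i+2m+1}{2}\bigr)\,
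\Gamma\bigl(\frac{i+2n+1}{2}\bigr)} .
\]
In multivariate analysis of variance (MANOVA) the matrix is $(\bW_1+\bW_2)^{-1}\bW_1$, where
$\bW_1,\bW_2$ are independent central $s\times s$ Wishart matrices with the same covariance and
with $2m+s+1$ and $2n+s+1$ degrees of freedom. Roy's test rejects for large $\Theta_1$.
Butler and Paige \cite{BP} computed the cumulative distribution function (CDF) of $\Theta_1$
from a Pfaffian representation due to Gupta and Richards \cite{GR}. Chiani \cite{Chi16},
following his treatment of Wishart matrices \cite{Chi14}, gave a formula that requires only
finitely many incomplete beta functions. It is Theorem~\ref{th:main} below.

The proof in \cite{Chi16} writes \eqref{eq:density} with a Vandermonde determinant and quotes
de~Bruijn's formula \cite{dB}, which turns the ordered integral of a determinant into a
Pfaffian. To prove that formula, de~Bruijn expands the determinant over permutations, identifies
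the sign of an ordering with the Pfaffian of the matrix $\{\sgn(t_j-t_i)\}$, and integrates the
expansion of this Pfaffian over pairings. Other proofs use integration over alternate variables
\cite{Meh}, shuffle algebras \cite{LT}, or invariant theory \cite{CDS}.

Here we verify Chiani's formula by differentiating it. There is no Vandermonde determinant, no
sum over permutations or pairings, and no identity for sign functions. The only operation
performed on the multiple integral is to integrate the largest variable last. The only algebraic
input is Cayley's theorem that a skew-symmetric determinant is a perfect square, which is also
needed in \cite{Chi16}.

The ingredients are classical. The row operations are those commonly used to evaluate the
Vandermonde determinant. Absorbing an extreme eigenvalue into the weight is a standard way to
write its density (see e.g.\ \cite{Ede}), and rules for differentiating Pfaffians whose entries
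are integrals are familiar in soliton theory \cite{Hir}. Our observation is that, after these
row operations, the derivative can be read off directly and closes an induction over all weights.

We write $|\cdot|$ for the determinant and $\cB(x;a,b)=\int_0^x t^{a-1}(1-t)^{b-1}\,dt$ for the
incomplete beta function, and we put
\[
\cE(x;a,b)=\int_0^x t^{a-1}(1-t)^n\,\cB(t;b,n+1)\,dt .
\]

\section{Exact null distribution of the largest root}

\begin{theorem}[Chiani \cite{Chi16}]\label{th:main}
Let $s\ge1$, $m,n>-1$ and $0\le x\le1$. Then
\begin{equation}\label{eq:cdf}
\Pr\{\Theta_1\le x\}=C\sqrt{|\bA(x)|},
\end{equation}
where, for even $s$, $\bA(x)$ is the skew-symmetric matrix with entries
\[
a_{i,j}(x)=\cE(x;m+j,m+i)-\cE(x;m+i,m+j),\qquad 1\le i,j\le s .
\]
For odd $s$ this matrix is bordered by one more row and column, with $a_{s+1,s+1}(x)=0$ and
\[
a_{i,s+1}(x)=-a_{s+1,i}(x)=\cB(x;m+i,n+1),\qquad 1\le i\le s .
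\]
All entries follow from incomplete beta functions by a finite recursion, which involves no
quadrature and no series.
\end{theorem}

\begin{proof}
\emph{The square root.}
By Cayley's theorem \cite{Cay}, the determinant of a skew-symmetric matrix $\bS$ of even order
is the square of a real polynomial $\Pf\bS$ in the entries above the diagonal.\footnote{For
completeness we recall the classical argument \cite[Ch.~III]{Art}. Regard the entries as
indeterminates. Simultaneous elimination on rows and columns reduces $\bS$ to skew-symmetric
$2\times2$ diagonal blocks, so $|\bS|$ is the square of a rational function. By unique
factorization, that function is a polynomial.}
Polynomials with equal squares agree up to an overall sign, so the usual rules for determinants
give the following.
\begin{itemize}
\item[(a)] $\Pf\diag(\bS,\bK)=\Pf\bS$, where
$\bK=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. This fixes the sign of $\Pf$
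in each order, starting from the value $1$ for the empty matrix.
\item[(b)] Adding $\lambda$ times one row to another, and doing the same to the columns, does
not change $\Pf\bS$. (Check the sign at $\lambda=0$.)
\item[(c)] Multiplying row $j$ and column $j$ by $\lambda$ multiplies $\Pf\bS$ by $\lambda$.
(Check the sign at $\lambda=1$.) Thus $\Pf\bS$ is a linear form in the variables of that row
and column.
\end{itemize}

\smallskip
\emph{The induction.}
Let $\xi$ be any continuous integrable real function on $(0,1)$, and put
$\varphi_i(t)=t^{i-1}\xi(t)$ and
\begin{equation}\label{eq:entries}
b_i(x)=\int_0^x\varphi_i\,dt,\qquad
a_{i,j}(x)=\int_0^x(b_i\varphi_j-b_j\varphi_i)\,dt .
\end{equation}
Let $\bA_s(x;\xi)$ be the matrix $\{a_{i,j}(x)\}_{i,j\le s}$, bordered for odd $s$ by
$a_{i,s+1}=-a_{s+1,i}=b_i$ and $a_{s+1,s+1}=0$. Let
\[
J_s(x;\xi)=\int_{0<t_1<\dots<t_s<x}\ \prod_{i<j}(t_j-t_i)\prod_{i=1}^s\xi(t_i)\,dt_1\cdots dt_s .
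\]
We prove that, for all $\xi$ and $x$,
\begin{equation}\label{eq:claim}
J_s(x;\xi)=\Pf\bA_s(x;\xi).
\end{equation}
This gives \eqref{eq:cdf}, because for $\xi(t)=t^m(1-t)^n$ we have $\bA_s(x;\xi)=\bA(x)$ and
$C J_s(x;\xi)=\Pr\{\Theta_1\le x\}\ge0$.

For $s=0$ both sides of \eqref{eq:claim} equal $1$. Let $s\ge1$, and write
$\xi_z(t)=(1-t/z)\,\xi(t)$. Integrating over $t_s=z$ last gives
\begin{equation}\label{eq:fubini}
J_s(x;\xi)=\int_0^x\varphi_s(z)\,J_{s-1}(z;\xi_z)\,dz .
\end{equation}
The function $\Pf\bA_s(x;\xi)$ is continuous on $[0,1]$, continuously differentiable on $(0,1)$,
and zero at $x=0$. By the induction hypothesis for the weights $\xi_z$, it therefore suffices
to show that
\begin{equation}\label{eq:derivative}
\frac{d}{dx}\Pf\bA_s(x;\xi)\Big|_{x=z}=\varphi_s(z)\,\Pf\bA_{s-1}(z;\xi_z),\qquad 0<z<1 .
\end{equation}

Fix $z$. For $i=1,\dots,s-1$ in turn, subtract $1/z$ times row $i+1$ from row $i$, and do the
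same to the columns. By (b) the Pfaffian is unchanged, for every $x$. By linearity the new
entries $\tilde b_i,\tilde a_{i,j}$ are given by \eqref{eq:entries} with $\varphi_i$ replaced
by $t^{i-1}\xi_z(t)$ for $i<s$. These $s-1$ functions vanish at $z$, so for $i,j<s$
\[
\tilde a_{i,j}'(z)=\tilde b_i'(z)=0,\qquad
\tilde a_{i,s}'(z)=\varphi_s(z)\,\tilde b_i(z),\qquad
\tilde b_s'(z)=\varphi_s(z).
\]
Only row and column $s$ have a nonzero derivative. By the chain rule and (c), the derivative of
the Pfaffian is obtained by replacing this row and column by their derivatives. With
$\bM=\{\tilde a_{i,j}(z)\}_{i,j<s}$ and $\bv=\{\tilde b_i(z)\}_{i<s}$, it is thus
$\varphi_s(z)$ times the Pfaffian of
\[
\begin{pmatrix}\bM&\bv\\-\bv^T&0\end{pmatrix}\quad(s\text{ even}),\qquad
\begin{pmatrix}\bM&\bv&\bv\\-\bv^T&0&1\\-\bv^T&-1&0\end{pmatrix}\quad(s\text{ odd}).
\]
The first matrix is $\bA_{s-1}(z;\xi_z)$. In the second, subtract row and column $s+1$ from row
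and column $s$, and then use the new row and column $s$ to clear the remaining $\bv$ and
$-\bv^T$. This leaves $\diag(\bM,\bK)$, where now $\bM=\bA_{s-1}(z;\xi_z)$. By (a) and (b),
\eqref{eq:derivative} holds in this case too, and \eqref{eq:cdf} is proved.

\smallskip
\emph{The entries.}
Return to $\xi(t)=t^m(1-t)^n$. For $a,b>0$ we have the standard relation
\begin{equation}\label{eq:beta}
a\,\cB(x;a,b)-(a+b)\,\cB(x;a+1,b)=x^a(1-x)^b,
\end{equation}
since both sides vanish at $0$ and have the same derivative. In particular,
$g(t)=t^{m+j}(1-t)^{n+1}$ equals $(m+j)\,b_j-(m+n+j+1)\,b_{j+1}$. By \eqref{eq:entries} and an
integration by parts, for $i\le s$ and $j<s$,
\begin{multline}\label{eq:rec}
(m+j)\,a_{i,j}(x)-(m+n+j+1)\,a_{i,j+1}(x)=\int_0^x(b_i\,g'-g\,\varphi_i)\,dt\\
=x^{m+j}(1-x)^{n+1}\,b_i(x)-2\,\cB(x;2m+i+j,2n+2).
\end{multline}
Here $b_i(x)=\cB(x;m+i,n+1)$ and $m+n+j+1>0$. Starting from $a_{i,i}=0$, this determines each
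row to the right of the diagonal, and skew-symmetry gives the rest.
\end{proof}

Relation \eqref{eq:rec} takes the place of the three identities for $\cE$ used in \cite{Chi16}.
The corresponding form of Chiani's algorithm is Algorithm~\ref{alg}. It builds the matrix from
two values of the incomplete beta function in $O(s^2)$ elementary operations.

\begin{algorithm}[ht]
\caption{Evaluation of $\Pr\{\Theta_1\le x\}$}\label{alg}
\begin{algorithmic}[1]
\STATE Evaluate $\cB(x;m+1,n+1)$ and $\cB(x;2m+2,2n+2)$.
\STATE Use \eqref{eq:beta} to get $b_1,\dots,b_s$ and $\cB(x;2m+k,2n+2)$ for $2\le k\le2s-2$.
\STATE For each $i\le s$, set $a_{i,i}=0$ and use \eqref{eq:rec} to get
$a_{i,i+1},\dots,a_{i,s}$.
\STATE If $s$ is odd, set $a_{i,s+1}=b_i$ for $i\le s$.
\STATE Complete $\bA$ by skew-symmetry and return $C\sqrt{|\bA|}$.
\end{algorithmic}
\end{algorithm}

As a check, take $s=3$ and $m=n=0$, so that $C=180$ and $b_i=x^i/i$. The recursion gives
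$a_{1,2}=x^3/6$, $a_{1,3}=x^4/6$ and $a_{2,3}=x^5/30$. Hence $|\bA|=(x^6/180)^2$ and the CDF is
$x^6$, as the homogeneity of \eqref{eq:density} requires.

\section{Remarks on the complex case}

For complex matrices the differences in \eqref{eq:density} are squared and $C$ is replaced by
another constant $C'$. The same argument then gives Khatri's formula \cite{Kha}.
Let $\bH_s(x;\xi)$ be the $s\times s$ matrix with entries $\int_0^x t^{i+j-2}\xi(t)\,dt$.
After the row and column operations used above, only the $(s,s)$ entry has a nonzero derivative
at $x=z$. Therefore
\[
\frac{d}{dx}\,|\bH_s(x;\xi)|\,\Big|_{x=z}
=z^{2s-2}\,\xi(z)\,\bigl|\bH_{s-1}\bigl(z;(1-t/z)^2\xi\bigr)\bigr| .
\]
As in \eqref{eq:fubini}, the ordered integral with squared differences satisfies the same
recursion. By induction it equals $|\bH_s(x;\xi)|$, and so
\[
\Pr\{\Theta_1\le x\}=C'\,\bigl|\{\cB(x;m+i+j-1,n+1)\}_{i,j\le s}\bigr| .
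\]

\begin{thebibliography}{99}

\bibitem{And} T.~W. Anderson, \emph{An Introduction to Multivariate Statistical Analysis},
3rd ed., Wiley, 2003.

\bibitem{Art} E.~Artin, \emph{Geometric Algebra}, Interscience, 1957.

\bibitem{BP} R.~W. Butler, R.~L. Paige, Exact distributional computations for Roy's statistic
and the largest eigenvalue of a Wishart distribution, Stat. Comput. 21 (2011) 147--157.

\bibitem{Cay} A.~Cayley, Sur les d\'eterminants gauches, J. Reine Angew. Math. 38 (1849) 93--96.

\bibitem{Chi14} M.~Chiani, Distribution of the largest eigenvalue for real Wishart and Gaussian
random matrices and a simple approximation for the Tracy--Widom distribution,
J. Multivariate Anal. 129 (2014) 69--81.

\bibitem{Chi16} M.~Chiani, Distribution of the largest root of a matrix for Roy's test in
multivariate analysis of variance, J. Multivariate Anal. 143 (2016) 467--471, arXiv:1401.3987.

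\bibitem{CDS} L.~Colmenarejo, J.~Diehl, M.-\c{S}. Sorea, A quadratic identity in the shuffle
algebra and an alternative proof for de Bruijn's formula, arXiv:2003.01574.

\bibitem{dB} N.~G. de Bruijn, On some multiple integrals involving determinants,
J. Indian Math. Soc. 19 (1955) 133--151.

\bibitem{Ede} A.~Edelman, The distribution and moments of the smallest eigenvalue of a random
matrix of Wishart type, Linear Algebra Appl. 159 (1991) 55--80.

\bibitem{GR} R.~D. Gupta, D.~St.~P. Richards, Hypergeometric functions of scalar matrix argument
are expressible in terms of classical hypergeometric functions,
SIAM J. Math. Anal. 16 (1985) 852--858.

\bibitem{Hir} R.~Hirota, \emph{The Direct Method in Soliton Theory},
Cambridge University Press, 2004.

\bibitem{Kha} C.~G. Khatri, Distribution of the largest or the smallest characteristic root
under null hypothesis concerning complex multivariate normal populations,
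Ann. Math. Statist. 35 (1964) 1807--1810.

\bibitem{LT} J.-G. Luque, J.-Y. Thibon, Pfaffian and Hafnian identities in shuffle algebras,
Adv. Appl. Math. 29 (2002) 620--646.

\bibitem{Meh} M.~L. Mehta, \emph{Random Matrices}, 3rd ed., Elsevier, 2004.

\bibitem{Mui} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\end{thebibliography}

\end{document}
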